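# Geodesic distance distributions of sparse finite-energy networks: a universal law and a threshold for consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** The geodesic distance distribution is a standard summary of a network, but it depends on the whole graph, and little is known about it when edges are dependent. We study random graphs on $N$ nodes divided into blocks of bounded size. Edges within blocks are arbitrary. Each edge between blocks has, given the rest of the graph, a probability bounded above and below by constant multiples of $1/N$. Under this finite energy condition alone, we prove that the empirical geodesic distance distribution agrees asymptotically with one explicit function of the sizes of neighborhoods of radius about $(\log\log N)^3$. Neither weak dependence nor locality of the interactions is assumed. When a positive fraction of pairs is connected, most finite distances lie in a window of bounded width. Within the same class, the empirical distribution is consistent if all Lipschitz graph statistics have variance at most $N^2/(\log N)^{2+\delta}$ for some $\delta>0$, and the exponent $2$ cannot be lowered. This covers local dependence models in the class, and attractive models in the class outside a set of edge parameters of vanishing measure.

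*Keywords:* Empirical distributions of graph statistics, exponential-family random graph models, geodesic distance, goodness of fit

*2020 MSC:* Primary 05C80; Secondary 62G30

## 1. Introduction

Let $\mathbf X$ be an undirected simple random graph with node set $\mathcal N=\{1,\dots,N\}$ and law $\mathbb P$. Write $d(a,b)$ for the length of a shortest path from $a$ to $b$, with $d(a,b)=\infty$ if there is none. The empirical geodesic distance distribution and its distribution function are

$$
\hat\theta_k=\frac1{N^2}\sum_{a,b\in\mathcal N}\mathbb 1\{d(a,b)=k\},\quad k\in\{0,1,\dots\}\cup\{\infty\},
\qquad \hat F(k)=\sum_{j\le k}\hat\theta_j,\quad k<\infty .
$$

Put $\theta^\star=\mathbb E\hat\theta$. We call $\hat\theta$ *consistent* along a sequence of models if $\mathbb E\|\hat\theta-\theta^\star\|_\infty\to0$.

Stewart (2024) asked when a summary of this kind, computed from a single network with dependent edges, is close to its expectation. That paper gives bounds under weak dependence of the events being counted, and applies them to the degree and edgewise shared partner distributions. The geodesic distance distribution is the third default goodness-of-fit diagnostic of Hunter, Goodreau and Handcock (2008). It is examined there only by simulation.

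Two features make this third statistic difficult. The event $\{d(a,b)=k\}$ involves the entire graph, and one edge can in principle change a positive fraction of all distances. The statistic is also very sensitive. In a Bernoulli graph with mean degree $\lambda>1$, distances are near $\log N/\log\lambda$, so a change of order $1/\log N$ in $\lambda$ moves the histogram. The usual way to reach this precision is to couple neighborhoods with a branching process, which general dependence does not allow.

We show that no branching process is needed. Our assumption is that the nodes fall into blocks of bounded size, possibly singletons, and that each edge between blocks has conditional probability of exact order $1/N$ given the rest of the graph. For this class of models, our contributions are as follows.

1. **A universal law** (Theorem 1). The function $\hat F$ is asymptotically equal to an explicit function of small neighborhoods of the same graph. The formula is the same for all models in the class, including models at phase transitions.
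2. **A small-world theorem** (Theorem 2). Unless few pairs are connected, most finite distances equal $\log N/\log\hat\nu+O(1)$, where $\hat\nu$ is an observed local growth rate.
3. **Consistency** (Corollary 1 and Theorem 3). We give a necessary and sufficient condition in terms of local statistics, and a sufficient variance condition with the best possible power of $\log N$.
4. **Sharpness** (Proposition 1). Neither the upper nor the lower bound on the conditional edge probabilities can be dropped.

These results are asymptotic, and we do not give rates of convergence.

Section 1.1 discusses earlier work. Section 2 states the results, Section 3 applies them to goodness of fit, and Section 4 concludes. All proofs are in the Appendix.

### 1.1. Related work

One line of work determines distances in specific models. Van der Hofstad, Hooghiemstra and Van Mieghem (2005) treated the configuration model with finite variance, and van den Esker, van der Hofstad and Hooghiemstra (2008) treated rank-one models with independent edges. They found tail probabilities of the form $\mathbb E\exp(-\kappa WW'\nu^k/N)$, where $W,W'$ are martingale limits of independent branching processes. The shape of our formula is theirs. Barbour and Reinert (2006, 2011) obtained laws of this type for small-world graphs and multitype intersection graphs.

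For general kernels with independent edges, Bollobás, Janson and Riordan (2007) found the first order of typical distances. Maitra (2026) gives bounds of logarithmic order for multipartite graphs with given degrees. Loomba and Jones (2021) derive approximations for conditionally independent edges, and expressly leave out exponential-family random graph models (ERGMs). Van der Hofstad (2021) gives a criterion under which local structure determines the size of the giant component.

A second line of work concerns ERGMs. Much of the rigorous theory treats dense graphs or growing degrees (Chatterjee and Diaconis, 2013; Cook and Dembo, 2022). Results for bounded mean degree mostly concern particular sufficient statistics (e.g., Chakraborty, van der Hofstad and den Hollander, 2024). Robins, Pattison and Woolcock (2005) used simulation to study which global structures local specifications can produce. We know of no earlier limit law for distances that assumes only bounds on conditional edge probabilities.

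Our proof uses several known ideas: finite energy (Newman and Schulman, 1981), sprinkling (Ajtai, Komlós and Szemerédi, 1982), the summation identity for Gibbs processes (Nguyen and Zessin, 1979), non-backtracking walks in neighborhoods with at most one cycle (Bordenave, Lelarge and Massoulié, 2018), Doeblin's contraction argument, and Lindeberg's replacement method. The main new step turns bounds that hold only up to constant factors into an asymptotically exact statement about the realized graph.

## 2. Theoretical results

Section 2.1 gives the assumptions and the concentration inequality behind the proofs. Section 2.2 contains the main theorems, Sections 2.3 and 2.4 apply them to two families of models, and Section 2.5 examines the assumptions.

### 2.1. Assumptions and a concentration inequality

We identify a graph $x$ with its edge set, and write $x+e$ and $x-e$ for adding and removing an edge.

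**Definition 1.** Let $K,D\ge1$. A law $\mathbb P$ belongs to $\mathcal P_N(K,D)$ if $\mathcal N$ can be partitioned into blocks of at most $D$ nodes so that

$$
\frac1{KN}\,\mathbb P(x)\;\le\;\mathbb P(x+e)\;\le\;\frac KN\,\mathbb P(x)\tag{1}
$$

for every pair $e$ with ends in different blocks and every graph $x\not\ni e$.

Edges between blocks are called *links*. Condition (1) holds for every model

$$
\mathbb P(x)\propto N^{-\#\{\text{links of }x\}}\exp H(x)
$$

in which adding a link changes $H$ by at most $\log K$. With singleton blocks, the first factor is the sparsity offset of Krivitsky, Handcock and Morris (2011).

The function $H$ may contain arbitrary terms within blocks, such as triangle and shared partner terms, so the graph can be strongly clustered. It may contain geometrically weighted degrees and bounded covariate effects on the whole graph. It may also contain global terms, such as the number of connected components. Mixtures of laws satisfying (1) with the same blocks satisfy (1).

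**Definition 2.** Let $\mathcal V_N=\sup_f\operatorname{Var}f(\mathbf X)$, where the supremum is over statistics with $|f(x+e)-f(x)|\le1$ for all $x$ and all pairs $e$.

This is the spread constant of Alon, Boppana and Spencer (1998). We use it to measure dependence in Theorem 3. It plays no role in Theorems 1 and 2.

To state the concentration inequality, condition on the edges within blocks. Let $\mathcal E$ be the set of pairs between blocks, and $Y\subseteq\mathcal E$ the set of links. A *short event* is an event "$y$ contains a member of $\mathcal C$", where $\mathcal C$ is a collection of subsets of $\mathcal E$, each of size at most $(\log N)^{3/2}$.

A function $f(u;y)$ of a node $u$ and a set $y\subseteq\mathcal E$ is *admissible* if, for each $u$, it is a nonnegative combination of indicators of short events. An example is the number of walks of a given length, at most $(\log N)^{3/2}$, ending at $u$. For admissible $f,g$, define

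$$
S(f,g)=\sum_{(u,v):\,uv\in Y}f(u;Y-uv)\,g(v;Y-uv),\qquad
I(f,g)=\frac1N\sum_uf(u;Y)\sum_vg(v;Y).
$$

**Lemma 1.** Let $\mathbb P\in\mathcal P_N(K,D)$ with $N$ large enough in terms of $K$, and put $K_1=8K$. Let $\mathcal H$ be a nonrandom finite family of pairs of admissible functions. With probability at least $1-1/N$, all $(f,g)\in\mathcal H$ satisfy

$$
K_1^{-1}I(f,g)-\mathrm{err}\;\le\;S(f,g)\;\le\;K_1I(f,g)+\mathrm{err},
$$

where

$$
\mathrm{err}=\Big\{36(\log N)^2\log(N|\mathcal H|)+D+\max_u\deg(u)\Big\}\,\max_uf(u;Y)\,\max_vg(v;Y).
$$

Thus the links of the realized graph join structures at the rate of uniformly placed edges, up to a constant factor.

### 2.2. A universal law and consistency of the empirical distribution

**Definition 3.** Let $z_a(t)$ be the number of nodes at distance exactly $t$ from $a$, and let $\bar z(t)=N^{-1}\sum_az_a(t)$. With $r=\lceil(\log\log N)^3\rceil$, put

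$$
\hat\nu=\frac{\bar z(r+1)}{\bar z(r)},\qquad \hat W_a=\frac{z_a(r)}{\bar z(r)} .
$$

The *local prediction* of $\hat F$ is

$$
\tilde F(k)=1-\frac1{N^2}\sum_{a,b\in\mathcal N}\exp\left(-\hat W_a\hat W_b\,\frac{\bar z(r)\,\hat\nu^{\,k-r+1}}{N(\hat\nu-1)}\right)\tag{2}
$$

if $\bar z(r+1)>\bar z(r)$, and $\tilde F\equiv0$ otherwise.

Formula (2) uses neither the model nor the blocks. Under (1), each neighborhood it inspects has $N^{o(1)}$ nodes with high probability.

**Theorem 1.** For fixed $K$ and $D$,

$$
\lim_{N\to\infty}\ \sup_{\mathbb P\in\mathcal P_N(K,D)}\ \mathbb E\,\sup_{k\ge0}\big|\hat F(k)-\tilde F(k)\big|=0 .
$$

Both functions in Theorem 1 are random, and neither has to converge. If a model mixes several phases, the formula gives the distance distribution of the phase that was realized. The theorem covers subcritical, critical and supercritical graphs together.

**Theorem 2.** For every $\epsilon\in(0,1)$ there are $C$ and $N_0$, depending only on $K,D,\epsilon$, with the following property. If $N\ge N_0$ and $\mathbb P\in\mathcal P_N(K,D)$, then with probability at least $1-\epsilon$ at least one of the following holds.

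1. The proportion $1-\hat\theta_\infty$ of connected pairs is at most $\epsilon$.
2. We have $1+1/C\le\hat\nu\le C$, and the proportion of pairs $(a,b)$ with $C<|d(a,b)-\log N/\log\hat\nu|<\infty$ is at most $\epsilon$.

Together, these theorems reduce consistency of the global statistic to a question about local statistics.

**Corollary 1.** For fixed $K,D$ and any sequence of laws in $\mathcal P_N(K,D)$, the following are equivalent:

$$
\text{(i) }\mathbb E\|\hat\theta-\theta^\star\|_\infty\to0;\qquad
\text{(ii) }\mathbb E\|\hat\theta-\theta^\star\|_1\to0;\qquad
\text{(iii) }\mathbb E\sup_k|\tilde F(k)-\mathbb E\tilde F(k)|\to0 .
$$

The next theorem says how much dependence can be tolerated.

**Theorem 3.** Fix $K$, $D$ and $\delta>0$. Then $\mathbb E\|\hat\theta-\theta^\star\|_1\to0$, uniformly over all $\mathbb P\in\mathcal P_N(K,D)$ with

$$
\mathcal V_N\le\frac{N^2}{(\log N)^{2+\delta}} .\tag{3}
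$$

Independent edges in the class give $\mathcal V_N=O(N)$. Every law in the class has $\mathcal V_N=O(N^2)$, because $|f(x)-f(\emptyset)|$ is at most the number of edges $|x|$. Condition (3) therefore asks only for a logarithmic improvement on the trivial bound.

### 2.3. Applications to local dependence and latent variable models

In a local dependence model (Schweinberger and Handcock, 2015), the subgraphs within each block and between each pair of blocks are mutually independent.

**Corollary 2.** We have $\mathbb E\|\hat\theta-\theta^\star\|_1\to0$ in each of the following cases.

1. The law is a local dependence model whose blocks satisfy Definition 1 for fixed $K,D$.
2. The nodes carry independent latent variables $\xi_i$, and edges are conditionally independent with probabilities $p_{ij}(\xi_i,\xi_j)\in[c_1/N,c_2/N]$ for fixed $0<c_1\le c_2$.

The laws within blocks and the functions $p_{ij}$ may vary arbitrarily with $N$.

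### 2.4. Applications to attractive models

A law is *attractive* if $\mathbb P(x\cup x')\,\mathbb P(x\cap x')\ge\mathbb P(x)\,\mathbb P(x')$ for all $x,x'$. Examples in our class are ERGMs with the sparsity offset and $H(x)=\sum_i\varphi(\deg i)$, where $\varphi$ is a fixed convex Lipschitz function. Another is the random-cluster model with fixed $q\ge1$ and edge parameter $\lambda/N$.

**Corollary 3.** Fix $K,D$ and $b>0$. Let $\mathbb P_0\in\mathcal P_N(K,D)$ be attractive, and put $\mathbb P_\beta(x)\propto e^{\beta|x|}\,\mathbb P_0(x)$. There are sets $\Theta_N\subseteq[-b,b]$ of Lebesgue measure $O((\log N)^3/N)$ such that

$$
\sup_{\beta\in[-b,b]\setminus\Theta_N}\mathbb E_\beta\|\hat\theta-\mathbb E_\beta\hat\theta\|_1\to0 .
$$

The constant $K$ can be any fixed number, so the interaction need not be weak.

### 2.5. Discussion of the conditions

**Proposition 1.** For each of the following descriptions, there is a sequence of laws along which $\hat\theta$ is not consistent.

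1. The laws lie in $\mathcal P_N(3,1)$, and $\mathcal V_N=O(N^2/(\log N)^2)$.
2. Edges are independent, $\mathcal V_N=O(N)$, and the upper bound in (1) holds for all pairs with a fixed $K$.
3. Edges are independent, $\mathcal V_N=O(N)$, and the lower bound in (1) holds for all pairs with a fixed $K$.

Part 1 shows that the exponent $2$ in (3) cannot be lowered. It also separates the diagnostics. The number of nodes of degree at most $k$ changes by at most $2$ when an edge is added, so $\mathcal V_N=o(N^2)$ already makes the degree distribution consistent.

Condition (1) does restrict the scope. It excludes growing mean degrees, heavy-tailed degrees and blocks of unbounded size. It also excludes shared partner terms that extend across blocks, since their change statistics are unbounded. In particular, it does not cover the models simulated by Stewart (2024), whose mean degrees grow with $N$.

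## 3. Application to goodness of fit

Theorem 1 explains what the geodesic diagnostic measures. Suppose an observed network and a simulated network both come from laws in $\mathcal P_N(K,D)$. Their distance distributions then agree asymptotically exactly when their local predictions do. By Theorem 2, the diagnostic magnifies an error in the growth rate $\hat\nu$ by a factor of order $\log N$.

The theorem also gives a check that requires no fitted model. Put

$$
\mathcal T_N=\sup_k|\hat F(k)-\tilde F(k)| .
$$

For any fixed $t>0$, the test that rejects when $\mathcal T_N>t$ has size tending to zero, uniformly over $\mathcal P_N(K,D)$. A value that stays away from zero indicates a misfit that cannot be repaired by adding terms with uniformly bounded change statistics and parameters.

For example, on the square lattice torus we have $z_a(r)=4r$ and $\hat\nu=1+1/r$. At $k=\lceil3r\log N\rceil$, formula (2) gives $\tilde F(k)\to1$, whereas $\hat F(k)\to0$. Hence $\mathcal T_N\to1$.

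The radius $r$ was chosen for the proofs. We have not studied its choice, or the calibration of the test, in finite samples.

## 4. Conclusions

For sparse networks with finite energy and bounded blocks, the geodesic distance distribution is asymptotically a known function of local neighborhood sizes. The law first found through branching processes therefore holds under far more general dependence. Within this class, the distribution can be estimated from one network under a variance condition that is sharp in its power of $\log N$. Explicit rates, heavy-tailed degrees and overlapping clusters remain open.

## Appendix: Proofs of theoretical results

### A.1. Conventions and proof of Lemma 1

We may assume $D\ge2$. Up to and including Lemma 9, we condition on the edges within blocks, which form a fixed graph $G$. All bounds are uniform in $G$, so they also hold unconditionally. The components of $G$ are called *clusters*.

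Condition (1) remains true after conditioning on any set of edge variables. Revealing the remaining variables one at a time shows that they lie stochastically between independent variables with success probabilities $1/(2KN)$ and $K/N$. We call this *domination*. Summing (1) over graphs gives, for $h\ge0$,

$$
\mathbb E\sum_{e\in Y}h(e,Y-e)\le\frac KN\,\mathbb E\sum_{e\in\mathcal E\setminus Y}h(e,Y),\tag{4}
$$

and the same holds after such conditioning.

We use Chernoff's bounds in the following form. If $\Sigma$ is a sum of independent variables in $[0,b]$ and $\mathbb E\Sigma=\mu$, then

$$
\mathbb P(\Sigma>2\mu+bx)\le e^{-x},\qquad\mathbb P(\Sigma<\mu/2-bx)\le e^{-x}.\tag{5}
$$

**Proof of Lemma 1.** Put $p=(\log N)^{-2}$, and delete each link independently with probability $p$. Let $Y'$ be the set of remaining links and $R=Y\setminus Y'$. Given $Y'$, the probability of $R$ is proportional to $\mathbb P(Y=Y'\cup R)\,p^{|R|}$. So $R$ satisfies (1) on $\mathcal E\setminus Y'$ with both factors multiplied by $p$, and domination holds with probabilities $p/(2KN)$ and $pK/N$.

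Let $b=\max f(\cdot;Y)\max g(\cdot;Y)$ and

$$
\Sigma=\sum_{(u,v):\,uv\in R}f(u;Y')g(v;Y'),\qquad J=\frac pN\sum_{(u,v):\,uv\in\mathcal E\setminus Y'}f(u;Y')g(v;Y').
$$

An unordered pair contributes at most $2\max f(\cdot;Y')\max g(\cdot;Y')\le2b$ to $\Sigma$. Apply (5) given $Y'$, with $x=\log(2N^5|\mathcal H|)$. Except with probability $N^{-5}$, all $(f,g)\in\mathcal H$ satisfy

$$
J/(4K)-2bx\le\Sigma\le2KJ+2bx.\tag{6}
$$

By Markov's inequality, with probability at least $1-1/N$ the set $Y$ is such that (6) fails with conditional probability at most $N^{-4}$. Fix such a $Y$, and let $\mathbb E'$ denote expectation over the deletions.

Two short events that hold before deletion both hold afterwards with probability at least $(1-p)^{2(\log N)^{3/2}}\ge1/2$. Therefore

$$
pS/2\le\mathbb E'\Sigma\le pS,\qquad pI/2-p\big(D+\max_u\deg(u)\big)b\le\mathbb E'J\le pI .
$$

Take $\mathbb E'$ in (6). The failure event contributes at most $bN^{-2}$, because $\Sigma,J\le N^2b$. Dividing by $p$ proves the lemma. ∎

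From now on we fix $\epsilon\in(0,1)$ and use the following notation. Each symbol is nonrandom and may change from line to line.

- $C$ is a constant depending only on $K,D,\epsilon$.
- $L$ is a quantity of the form $(\log N)^C$.
- $\eta$ is a sequence that tends to zero faster than every power of $1/\log N$.

Thus $L\eta$, $N^{-1+o(1)}$ and $e^{-\sqrt r/C}$ are all of type $\eta$. "With high probability" means with probability $1-o(1)$, uniformly over the class.

### A.2. Routes and their growth

Perturb the edge lengths of $G$ slightly, so that any two nodes of a cluster are joined in $G$ by a unique path of least length. Call these paths *canonical*. They are shortest paths of $G$, and their subpaths and reversals are canonical.

A *route* is a walk that never crosses a link and immediately recrosses it, and whose maximal subwalks in $G$ are canonical. The following facts are immediate.

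- Subwalks and reversals of routes are routes. A walk is a route if all its subwalks of at most $D$ steps are routes.
- Any $D$ consecutive steps of a route include a link.
- A route ending at $u$, a link $uv$ and a route starting at $v$ concatenate to a route, provided neither route uses $uv$.
- Connected nodes $a,b$ are joined by a route of length $d(a,b)$.

Let $A_t(a,b)$ be the number of routes of length $t$ from $a$ to $b$. Put

$$
Z_a(t)=\sum_bA_t(a,b),\qquad m(t)=\frac1N\sum_aZ_a(t),\qquad M(t)=\max_aZ_a(t).
$$

Then $M(s+t)\le M(s)M(t)$ and $m(s+t)\le m(s)M(t)$. Let $V_a(t)=\sum_{j\le t}z_a(j)$, and let $\Delta_a(t)=\sum_{j\le t}Z_a(j)-V_a(t)\ge0$ count the surplus routes.

**Lemma 2.** There are $c_0\in(0,1)$ and $C_0$, depending on $K,D$, such that the following hold with high probability, where $t_1=\lfloor c_0\log N\rfloor$.

(a) $V_a(t)\le C_0^t\log N$ for all $a,t$.

(b) $\sum_{t\le t_1}A_t(a,b)\le2t_1+1$ for all $a,b$.

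(c) $\sum_a\Delta_a(t)\le L\sum_{j=1}^t\max_aV_a(j+D)^2\max_{i\le t-j}M(i)$ for all $t\le(\log N)^2$.

**Proof.** (a) Explore from $a$ by breadth-first search. By domination and (5), we have $z_a(t+1)\le(2K+D)z_a(t)+3\log N$ except with probability $N^{-3}$. Take a union bound over $a$ and $t$.

(b) Contract each cluster to a point, which gives a loopless multigraph. Suppose a ball of radius $t_1$ in it contains two independent cycles. Then there is a connected subgraph of minimum degree at least two, with $n\le4t_1+1$ vertices and $n+1$ edges. There are $O(n^2)$ such shapes, each with at most $N^n(D^2K/N)^{n+1}$ expected copies. For small $c_0$, the total is $o(1)$.

A route from $a$ to $b$ is determined by its links, which form a non-backtracking walk in the multigraph. In a connected multigraph with at most one cycle, such a walk with given ends is determined by its signed number of crossings of the edge outside a spanning tree. This number has at most $2t_1+1$ values.

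(c) Let $n_a(j)$ count the links $e$ whose ends are both within distance $j+D$ of $a$ in $\mathbf X-e$. Apply (4) to the indicator of this condition, divided by the squared size of that ball in $\mathbf X-e$. This gives $\mathbb E[n_a(j)/V_a(j+D)^2]\le K/N$. So, with high probability,

$$
\sum_a\sum_{j\le(\log N)^2}n_a(j)/V_a(j+D)^2\le(\log N)^3.\tag{7}
$$

Fix $a$. For each other cluster at finite distance, choose a shortest path from $a$ to that cluster, and call its last edge a *tree link*. Each tree link comes from a strictly closer cluster, so these links form a tree on the clusters. Routes from $a$ whose links are all tree links therefore have distinct endpoints.

Any other route has a first non-tree link $uv$, say at step $j$. The chosen paths to the clusters of $u$ and $v$ have length at most $j$. They avoid $uv$, since each touches its target cluster only through a tree link. So $uv$ is counted by $n_a(j)$. The route is determined by the directed link and the part after it. Hence

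$$
\Delta_a(t)\le\sum_{j=1}^t2n_a(j)\sum_{i\le t-j}M(i),
$$

and (7) gives the claim. ∎

Call $a$ *regular* if $\Delta_a(4r)=0$. Routes of length at most $4r$ from a regular node are shortest paths and have distinct endpoints. By Lemma 2, we have $M(t)\le N^{o(1)}$ for $t\le4r$, and only $N^{o(1)}$ nodes are irregular.

Let $\hat\zeta$ be the proportion of nodes with $z_a(r)>0$. **In Lemmas 3–6, the conclusions hold on $\{\hat\zeta\ge\epsilon\}$ outside an event of probability $o(1)$.**

**Lemma 3.** There are a constant $\gamma=\gamma(K,\epsilon)>0$ and a random $\lambda\in[1+\gamma,C]$ with the following property. Put $t_2=\lceil3\log N/\log(1+\gamma)\rceil$. For $s,t\le t_2$,

$$
\lambda^t/L\le m(t)\le M(t)\le L\lambda^t,\qquad m(s+1+t)\ge\frac{m(s)m(t)}{2K_1},\qquad\sum_{j\le t}m(j)\le Cm(t).
$$

**Proof.** Lemma 1 with $f=Z_u(s)$ and $g=Z_v(t)$ gives

$$
m(s+1+t)\ge m(s)m(t)/K_1-LM(s)M(t)/N,\qquad s,t\le(\log N)^{3/2}.\tag{8}
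$$

*Survival forces growth.* Let $T=\lceil10K_1^2/\epsilon^2\rceil$. The initial segments of routes of length $T$ form a rooted forest with $Nm(T)$ leaves. At most $2Nm(T)$ of its edges have a parent with two or more children.

For $0\le j<T$, let $f_j(u)$ count the initial segments of length $j$ ending at $u$, and let $g(v)=\mathbb 1\{Z_v(T)>0\}$. These functions are admissible, and each sums to at least $\epsilon N$. Each object counted by $S(f_j,g)$ is a segment that extends to length $T$ both through a link $uv$ and without it. This is a forest edge of the above kind. Lemma 1 gives

$$
2Nm(T)\ge T\epsilon^2N/K_1-L,
$$

so $m(T)\ge4K_1$. Define $\lambda$ and $\gamma$ by

$$
\lambda=\max_{t\le t_1}\big(m(t)/(2K_1)\big)^{1/(t+1)}\ \ge\ 2^{1/(T+1)}=1+\gamma .
$$

*No node grows faster.* Let $s+D\le t\le t_1$. A shortest route of length $t$ has a link among steps $s+1,\dots,s+D$, and uses that link only once. Apply Lemma 1 to $f=A_j(a,u)$ and $g=Z_v(t-1-j)$, using Lemma 2(b). For all such $s,t$ and all $a$,

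$$
z_a(t)\le\sum_{j=s}^{s+D-1}\big\{K_1Z_a(j)\,m(t-1-j)+LM(t-1-j)\big\}.
$$

Put $\Lambda=\max_{t\le t_1}M(t)\lambda^{-t}$. The definition of $\lambda$ gives $m(t-1-j)\le2K_1\lambda^{t-j}$. Lemma 2 gives $Z_a(j)\le LC_0^s$ for $j<s+D$, and also $Z_a(t)\le LV_a(t)$. Hence

$$
\Lambda\le L_1\big(C_0^s+\Lambda\lambda^{-s}\big),
$$

where $L_1$ is a power of $\log N$ that does not depend on $s$. Choose $s=O(\log\log N)$ with $(1+\gamma)^s\ge2L_1$. Then $\Lambda\le L$. Since $t_2/t_1$ is bounded, submultiplicativity gives $M(t)\le L\lambda^t$ for all $t\le2t_2$.

*Lower bounds.* Let $n-1$ attain the maximum defining $\lambda$. By (8) and induction on $j$, we have $m(jn-1)\ge2K_1\lambda^{jn}$ whenever $jn\le2t_2$. Given $t\le t_2$, choose $t'=jn-1\in[t,t+t_1]$. Then

$$
m(t)\ge m(t')/M(t'-t)\ge\lambda^t/L .
$$

Taking $t=t_1$ and using Lemma 2 shows that $\lambda\le C$.

The error in (8) can now be absorbed, which proves the second claim. In particular, $m(t+T+1)\ge2m(t)$. As $m(t)\ge\epsilon$ for $t\le T$, we get $m(t)\ge(1+\gamma)^t/C$. Summing $m(j)\le2K_1m(t)/m(t-1-j)$ over $j<t$ proves the last claim. ∎

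**Lemma 4.** For each fixed integer $q\ge1$ there is $C_q=C_q(K,D,\epsilon)$ such that $N^{-1}\sum_aZ_a(t)^q\le C_q\,m(t)^q$ for all $t\le r$.

**Proof.** We use induction on $q$; the case $q=1$ is trivial. Irregular nodes contribute $o(1)$. Consider routes $\pi_1,\dots,\pi_q$ of length $t$ from a regular node $a$. Let $j$ be the length of the longest initial segment that $\pi_q$ shares with one of the others.

If $\pi_q$ has no link after time $j$, then $j>t-D$. Given the other routes, there are at most $qD^2$ choices for its endpoint, and hence for $\pi_q$.

Otherwise, let its first link after time $j$ be $uv$, at step $i+1$, so that $j\le i<j+D$. By regularity, none of the other routes visits $v$, and $\pi_q$ uses $uv$ only once. Let $f_i(u)$ count the $(q-1)$-tuples of routes of length $t$ with a common start, one of which is in the cluster of $u$ at a time in $(i-D,i]$. The $q$-tuples in question number at most $S(f_i,Z(t-1-i))$. Moreover, $\sum_uf_i(u)\le qD^2\sum_aZ_a(t)^{q-1}$.

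Lemma 1 now gives

$$
\frac1N\sum_aZ_a(t)^q\le qD^2\Big(1+K_1\sum_{i<t}m(i)\Big)\frac1N\sum_aZ_a(t)^{q-1}+o(1).
$$

The bracket is at most $Cm(t)$ by Lemma 3, and $m(t)\ge1/C$. This completes the induction. ∎

### A.3. Route counts are asymptotically of rank one

A *state* is a route of length $D$. Put $B(\sigma,\sigma')=1$ if the last $D$ nodes of $\sigma$ are the first $D$ nodes of $\sigma'$, and $B(\sigma,\sigma')=0$ otherwise. For functions $\phi,\psi$ on states and $t\ge D$, let

$$
R_t(\phi,\psi)=\langle\phi,B^{t-D}\psi\rangle .
$$

This is the sum of $\phi(\text{first state})\,\psi(\text{last state})$ over routes of length $t$. The row and column sums of $B^j$ are at most $M(j)$. Put $\ell=\lceil\sqrt r\,\rceil$.

**Lemma 5.** Simultaneously for all $s,t\in[\ell,r]$ and all $\phi,\psi$ with values in $[0,1]$,

$$
\frac{R_s(\phi,1)R_t(1,\psi)}{CN}-\eta N\lambda^{s+t}\le R_{s+t+D}(\phi,\psi)\le\frac{C\,R_s(\phi,1)R_t(1,\psi)}N+\eta N\lambda^{s+t}.
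$$

Also, $m(t+1)\le Cm(t)$ for $t\in[\ell,r]$.

The functions $\phi,\psi$ may depend on the graph in any way. This uniformity is what allows the iteration in Lemma 6.

**Proof.** Let $s,t\in[\ell,r+D]$. Write $R_{s,t}(\phi,\psi)$ for the part of $R_{s+1+t}(\phi,\psi)$ that comes from routes whose step $s+1$ is a link. Put $\rho=(1+\gamma)^{-\ell}$, which is of type $\eta$.

For a set $\mathcal A$ of sequences of $D+1$ nodes, let $f_{\mathcal A}(u)$ count the routes of length $s$ that end at $u$ and have first state in $\mathcal A$. Let $g_{\mathcal B}(v)$ count the routes of length $t$ that start at $v$ and have last state in $\mathcal B$. Apply Lemma 1 to all these pairs with $|\mathcal A|,|\mathcal B|\le L\rho N$. This family is nonrandom, and $\log|\mathcal H|\le L\rho N$.

Now fix the graph and $\phi,\psi$. Independently put each state $\sigma$ into $\mathcal A$ with probability $\rho\phi(\sigma)$, and into $\mathcal B$ with probability $\rho\psi(\sigma)$. There are at most $LN$ states. Each contributes at most $2t_1+1$ to $f_{\mathcal A}(u)$, and the mean of $f_{\mathcal A}(u)$ is at most $\rho M(s)$. Since $\rho\lambda^s\ge1$ and $\rho\lambda^t\ge1$, inequality (5) gives

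$$
|\mathcal A|,|\mathcal B|\le L\rho N,\qquad\max f_{\mathcal A}\le L\rho\lambda^s,\qquad\max g_{\mathcal B}\le L\rho\lambda^t,
$$

except with probability $N^{-3}$. When these bounds hold, the error in Lemma 1 is at most $L\rho^3N\lambda^{s+t}$. When they fail, $S$ and $I$ are still at most $N^{1+o(1)}$.

Average over $\mathcal A,\mathcal B$ and divide by $\rho^2$. The term $I$ becomes $R_s(\phi,1)R_t(1,\psi)/N$. The term $S$ becomes $R_{s,t}(\phi,\psi)$, less the routes that use the link at step $s+1$ more than once. Those routes start at irregular nodes, so there are only $N^{o(1)}$ of them. Thus

$$
R_{s,t}(\phi,\psi)\ \text{is within a factor }K_1\text{ of}\ R_s(\phi,1)R_t(1,\psi)/N,\ \text{up to an error }\eta N\lambda^{s+t}.\tag{9}
$$

Repeat the argument with $g\equiv1$, sampling only $\mathcal A$. It shows that $R_{s,0}(\phi,1)$ is within a factor $K_1$ of $R_s(\phi,1)$, up to $\eta N\lambda^s$. We also have

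$$
R_{s,0}(\phi,1)\le R_{s+1}(\phi,1)\le R_{s,0}(\phi,1)+DR_s(\phi,1).
$$

So $R_{s+1}(\phi,1)$ and $R_s(\phi,1)$ are within a constant factor, up to $\eta N\lambda^s$. By reversal, the same holds for $R_{t+1}(1,\psi)$ and $R_t(1,\psi)$. Taking $\phi=1$ gives the claim about $m$.

Finally, any $D$ consecutive steps include a link. Hence $R_{s+t+D}$ lies between the maximum and the sum of $R_{s+j,\,t+D-1-j}$ over $0\le j<D$. Apply (9) to these terms, and then the one-step comparisons. ∎

Put

$$
\nu=\frac{m(r+1)}{m(r)},\qquad W_a=\frac{Z_a(r)}{m(r)},\qquad m^*(t)=m(r)\nu^{t-r},\qquad v(t)=\frac{\nu\,m^*(t)}{\nu-1}.
$$

For a vector $f$ and a matrix $Q$ indexed by nodes, define

$$
\|f\|_{\rm av}=\frac1N\sum_a|f_a|,\qquad\|Q\|_\square=\max_{g\in[0,1]^N}\frac1{N^2}\sum_a\Big|\sum_bQ_{ab}g_b\Big| .
$$

The second is a form of the cut norm. Let $\Phi_t(a,b)=\mathbb 1\{d(a,b)\le t\}$.

**Lemma 6.**

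(a) We have $1+\gamma/2\le\nu\le C$. Both $m^*(t)$ and $v(t)$ are within a factor $C$ of $\nu^t$. For $t\le t_2$, the power $\lambda^t$ is within a factor $L$ of $\nu^t$.

(b) For $r\le t\le t_2$, we have $\|Z(t)-m^*(t)W\|_{\rm av}\le\eta\nu^t$.

(c) If $t\ge2r$ and $\nu^{t+r}\le N\log N$, then $\|\Phi_t-v(t)WW^\top/N\|_\square\le\eta\nu^t/N$.

**Proof.** *Contraction.* We first show that every $\psi$ with values in $[0,1]$ satisfies

$$
\sum_\sigma\big|B^{r-D}(\psi-\vartheta)(\sigma)\big|\le\eta N\lambda^r,\qquad\text{where }\vartheta=\frac{R_r(1,\psi)}{R_r(1,1)} .\tag{10}
$$

Write $r-D=p_1+\dots+p_n$ with $p_i\in[2\ell,4\ell]$, so that $n\ge\sqrt r/5$. Define

$$
h_0=\psi-\vartheta,\quad h_i=B^{p_i}h_{i-1},\qquad\phi_n=1,\quad\phi_{i-1}=(B^\top)^{p_i}\phi_i,\qquad\omega_i=\langle\phi_i,|h_i|\rangle .
$$

Then $\langle\phi_i,h_i\rangle=0$ for every $i$. Also $\omega_0\le Nm(r)$, and $\omega_n$ is the left side of (10).

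Fix $i$. Let $P=B^{p_i}$, and let $h^\pm$ be the positive and negative parts of $h_{i-1}$. Then

$$
\langle\phi_i,Ph^+\rangle=\langle\phi_i,Ph^-\rangle=\omega_{i-1}/2,\qquad\omega_i=\omega_{i-1}-2\langle\phi_i,\min(Ph^+,Ph^-)\rangle .
$$

Use Lemma 5 with $s=\ell$ and $t=p_i-\ell$, after rescaling the test functions. It gives nonnegative linear functionals $\alpha,\beta$ such that $\langle\phi,Ph^\pm\rangle$ is within a factor $C$ of $\alpha(\phi)\beta(h^\pm)$ whenever $0\le\phi\le\phi_i$. The additive error is $\eta N\lambda^r$, because $\|\phi_i\|_\infty\|h_{i-1}\|_\infty\le L\lambda^{r-p_i}$.

Split $\phi_i$ according to which of $Ph^+$ and $Ph^-$ is smaller. Apply the lower bound to both parts, and then the upper bound to $\phi_i$. This gives

$$
\langle\phi_i,\min(Ph^+,Ph^-)\rangle\ \ge\ C^{-1}\alpha(\phi_i)\min_\pm\beta(h^\pm)-\eta N\lambda^r\ \ge\ C^{-2}\omega_{i-1}/2-\eta N\lambda^r .
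$$

Thus $\omega_i\le(1-C^{-2})\omega_{i-1}+\eta N\lambda^r$. Since $(1-C^{-2})^n$ is of type $\eta$, we obtain (10).

*Parts (a) and (b).* Apply (10) to $\psi=B1/M(1)$, for which $\vartheta=\nu/M(1)$. Multiply the resulting vector by $B^{t-r}$, and sum over states with the same first node. This gives

$$
\|Z(t+1)-\nu Z(t)\|_{\rm av}\le\eta\lambda^t,\qquad r\le t\le t_2.\tag{11}
$$

By Lemma 3, it follows that $m(t+1)=\nu m(t)(1+O(\eta))$. Hence $m(t)=m^*(t)(1+O(\eta))$ on this range.

Taking $t=t_2$ shows that $(\nu/\lambda)^{t_2-r}\in[1/L,L]$. This gives the bounds on $\nu$ and the comparison with $\lambda^t$. Lemma 5 with $s=t=r$ shows that $m(2r+D)$ is within a constant factor of $m(r)^2$. So $m(r)$ is within a constant factor of $\nu^r$, which completes (a). For (b), divide (11) by $m^*(t+1)$ and sum over $t$.

*Part (c).* Let $r\le j\le t_2$ and $g\in[0,1]^N$. Regard $g$ as a function of the last node of a state, and apply (10) to $B^{j-r}g/M(j-r)$. By reversal, $R_j(1,g)=\sum_bZ_b(j)g_b$. Therefore

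$$
\sum_a\Big|(A_jg)_a-\frac{W_a}N\sum_bZ_b(j)g_b\Big|\le\eta N\nu^j .
$$

Together with (b), this gives $\|A_j-m^*(j)WW^\top/N\|_\square\le\eta\nu^j/N$.

Sum over $r\le j\le t$; the hypothesis implies $t+D\le t_2$. Note that $v(t)=\sum_{j=-\infty}^tm^*(j)$. The omitted terms with $j<r$ have norm at most $L\nu^r/N\le\eta\nu^t/N$. Finally, Lemmas 2(c) and 3 give

$$
\Big\|\sum_{j\le t}A_j-\Phi_t\Big\|_\square=\frac1{N^2}\sum_a\Delta_a(t)\le\frac{L\nu^{2t}}{N^2}\le\frac{\eta\nu^t}N. \qquad ∎
$$

By Lemma 3, the vectors $Z(t)/m^*(t)$ and $W$ are bounded by $L$. Part (b) therefore extends Lemma 4 to all $t\le t_2$.

Let $\Omega$ be the event that $\hat\zeta\ge\epsilon$ and the conclusions of Lemmas 2–6 hold, with $q=2$ in Lemma 4. Then $\mathbb P(\{\hat\zeta\ge\epsilon\}\setminus\Omega)=o(1)$.

### A.4. From route counts to distances

On $\Omega$, define $F^*(k)=1-N^{-2}\sum_{a,b}\exp(-W_aW_bv(k)/N)$.

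**Lemma 7.** $\ \mathbb E\big[\mathbb 1_\Omega\max_{k:\,\nu^k\le N\log N}|\hat F(k)-F^*(k)|\big]\le\eta$.

**Proof.** For $k<4r$, both functions are at most $N^{-1+o(1)}$. Since $t_2\le L$, it is enough to prove a uniform bound for each fixed $k\in[4r,t_2]$ on the event $\Omega_k=\Omega\cap\{\nu^k\le N\log N\}$. Fix also a node $a$.

*Conditioning.* Let $U$ be the union of the clusters that meet the ball of radius $r$ about $a$. Let $\partial$ be the set of nodes of $U$ at distance at least $r$ from $a$. These sets are determined by the pairs with an end in $U\setminus\partial$. Every edge leaving $U$ is a link in $\partial\times U^c$. Let $\mathcal J$ be the set of these links.

Let $\mathcal G$ be generated by $U$, $\partial$ and all edge variables outside $\partial\times U^c$. Given $\mathcal G$, inequality (4) applies to $\mathcal J$. For $u\in\partial$, let $\tau(u)\in[r,r+D-1]$ be the distance from $a$ to $u$ inside $U$.

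A superscript $\circ$ marks a quantity computed in the graph induced on $U^c$, with route counts set to zero on $U$. Such quantities are $\mathcal G$-measurable. Put

$$
y_b=\frac{W_b\,\nu^{k-3r+1}}{N(\nu-1)},
$$

and define $y^\circ$ in the same way, with $y^\circ=0$ if $m^\circ(r+1)\le m^\circ(r)$. For $u\in\partial$ and $w,b\notin U$, let

$$
\Phi^u_{wb}=\mathbb 1\{d^\circ(w,b)\le k-1-\tau(u)\},\qquad\Psi^u_{wb}=\min\big\{1,\ Z^\circ_w(3r-1-\tau(u))\,y^\circ_b\big\}.
$$

Set all other entries to zero.

*Comparison in cut norm.* On $\Omega_k$ we have $|U|\le L\nu^r$. The number of routes of length $t\le t_2$ that meet $U$ is at most

$$
|U|\sum_{j\le t}M(j)M(t-j)\le N^{o(1)}\nu^t .
$$

Removing $U$ therefore changes $Z(t)$ by at most $N^{-1+o(1)}\nu^t$ in $\|\cdot\|_{\rm av}$, and changes $\Phi_t$ by at most $N^{-2+o(1)}\nu^t$ in $\|\cdot\|_\square$. It changes $\nu$ by at most $N^{-1+o(1)}$. Hence

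$$
\|y^\circ-y\|_{\rm av}\le\eta\nu^{k-3r}/N,\qquad\|y^\circ\|_\infty\le L\nu^{k-3r}/N .
$$

In particular, $\Psi^u_{wb}\le L\nu^{k-r}/N\le\eta$, so the truncation at $1$ is inactive.

The definition of $y$ gives

$$
v(k-1-\tau)WW^\top/N=m^*(3r-1-\tau)\,Wy^\top .
$$

By Lemma 6(c), the left side approximates $\Phi^u$ when $\tau=\tau(u)$. By Lemma 6(b), the right side approximates $\Psi^u$. Both errors are at most $\eta\nu^{k-r}/N$. So the $\mathcal G$-measurable variable

$$
\kappa=K\sum_{u\in\partial}\|\Phi^u-\Psi^u\|_\square
$$

satisfies $\kappa\le\eta$ on $\Omega_k$.

*Replacement.* For $x\in[0,1]$, put

$$
g_{x,\mathcal J}(b)=\prod_{(u,w)\in\mathcal J}\big(1-x\Phi^u_{wb}-(1-x)\Psi^u_{wb}\big)\in[0,1].
$$

Differentiating in $x$ gives

$$
\Xi:=\Big|\frac1N\sum_b\big(g_{1,\mathcal J}(b)-g_{0,\mathcal J}(b)\big)\Big|\le\int_0^1\sum_{(u,w)\in\mathcal J}\Big|\frac1N\sum_bg_{x,\mathcal J-uw}(b)\big(\Phi^u_{wb}-\Psi^u_{wb}\big)\Big|\,dx .
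$$

Apply (4) given $\mathcal G$. It replaces the sum over $\mathcal J$ by $K/N$ times a sum over pairs $(u,w)$, in which the test function $g_{x,\mathcal J}$ does not depend on $w$. Hence $\mathbb E[\Xi\mid\mathcal G]\le\kappa$, and

$$
\mathbb E[\Xi\,\mathbb 1_{\Omega_k}]\le\mathbb E[\Xi\,\mathbb 1\{\kappa\le\eta\}]\le\eta .
$$

*The two products.* Suppose that $\Omega_k$ holds, $a$ is regular and $b\notin U$. Regularity gives $\tau(u)=d(a,u)$. Splitting a shortest path at its last exit from $U$ shows that

$$
g_{1,\mathcal J}(b)=\mathbb 1\{d(a,b)>k\}.
$$

Every route of length $3r$ from $a$ ends outside $U$. Splitting it in the same way gives

$$
\sum_{(u,w)\in\mathcal J}\Psi^u_{wb}=Z_a(3r)\,y^\circ_b\le L .
$$

Each summand is at most $\eta$, so $g_{0,\mathcal J}(b)=\exp(-Z_a(3r)y^\circ_b)+O(\eta)$.

Now average over $a$ and $b$. Irregular $a$ and nodes $b\in U$ contribute at most $N^{-1+o(1)}$. Replacing $y^\circ$ by $y$, and then $Z_a(3r)$ by $m^*(3r)W_a$, costs at most $\eta$. Since $m^*(3r)W_ay_b=W_aW_bv(k)/N$, the lemma follows. ∎

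Let $\chi(c)$ be the proportion of nodes with $0<W_a<c$.

**Lemma 8.** For every $\epsilon'>0$ there is $c=c(K,D,\epsilon,\epsilon')>0$ such that $\mathbb E[\mathbb 1_\Omega\,\chi(c)]\le\epsilon'$ for all large $N$.

**Proof.** Fix $a$, and explore the contracted multigraph from its cluster, one generation at a time. Let $Q_i$ be the set of nodes in generation $i$, and put $U_i=Q_0\cup\dots\cup Q_i$. Fix integers $n$ and $j$.

If $|Q_i|\le n$, domination shows that $Q_{i+1}=\emptyset$ with conditional probability at least $e^{-2Kn}$. Thus

$$
\mathbb P\big(0<|Q_i|\le n\text{ for all }i\le j\big)\le(1-e^{-2Kn})^j .
$$

If $a$ is regular and $W_a>0$, then some node is at distance $r$ from $a$, so $Q_0,\dots,Q_j$ are nonempty for large $N$. It remains to treat the case in which there is a first $i\le j$ with $|Q_i|>n$. We may assume $|U_i|\le N/2$, since this holds on $\Omega$.

Condition on all pairs outside $Q_i\times U_i^c$. For $u\in Q_i$, let $\tau(u)\le D(j+1)$ be its distance from $a$ inside $U_i$, and put $t=r-1-\tau(u)$. Let $\mathcal W_u$ consist of the $\lfloor N/(5C_2)\rfloor$ nodes outside $U_i$ with the most routes of length $t$ avoiding $U_i$. This set is determined by the conditioning.

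On $\Omega$, Lemma 4 and the Paley–Zygmund inequality give at least $N/(4C_2)$ nodes with $Z_w(t)\ge m(t)/2$. By Lemma 5, we have $m(t)/2\ge c\,m(r)$ for some $c>0$ depending on $j$. Removing $U_i$ changes $Z_w(t)$ for only $N^{o(1)}$ nodes. So on $\Omega$, a link from any $u\in Q_i$ to $\mathcal W_u$ forces $W_a\ge c$.

By domination, the conditional probability that there is no such link is at most $e^{-n/(12KC_2)}$. Averaging over $a$ gives

$$
\mathbb E[\mathbb 1_\Omega\,\chi(c)]\le(1-e^{-2Kn})^j+e^{-n/(12KC_2)}+o(1).
$$

Choose first $n$ and then $j$. ∎

### A.5. Proofs of the main results

**Proof of Theorem 1.** A node with $z_a(r)=0$ contributes nothing to $\tilde F$. By Lemma 2(a), its component has $N^{o(1)}$ nodes. So, with high probability,

$$
\hat F(k),\ \tilde F(k)\le\hat\zeta^2+o(1)\qquad\text{for all }k.\tag{12}
$$

On $\{\hat\zeta<\epsilon\}$, the error is therefore at most $\epsilon^2+o(1)$.

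Now work on $\Omega$. For regular $a$ and $t\le r+1$, we have $z_a(t)=Z_a(t)$. Thus $\hat\nu$, $\bar z(r)$ and $\hat W$ differ from $\nu$, $m(r)$ and $W$ by at most $N^{-1+o(1)}$, the last in $\|\cdot\|_{\rm av}$. Let $k_0$ be the largest $k$ with $\nu^k\le N\log N$. Then $|\tilde F(k)-F^*(k)|\le\eta$ for $k\le k_0$, and Lemma 7 settles this range.

The $W_a$ have average $1$, and a proportion $\hat\zeta+o(1)$ of them are positive. Hence, for every $c>0$,

$$
\hat\zeta^2-2\chi(c)-\exp\Big(-\frac{c^2\nu^k}{CN}\Big)-o(1)\ \le\ F^*(k)\ \le\ \frac{C\nu^k}N .\tag{13}
$$

By Lemma 8, we get $\mathbb E[\mathbb 1_\Omega(\hat\zeta^2-F^*(k_0))_+]\to0$. Both $\hat F$ and $\tilde F$ are nondecreasing, so (12) settles the range $k>k_0$.

The limit superior in the theorem is thus at most $\epsilon^2$, and $\epsilon$ is arbitrary. ∎

**Proof of Theorem 2.** On $\{\hat\zeta<\epsilon\}$, the first alternative follows from (12). On $\Omega$, Lemma 6(a) gives the bounds on $\hat\nu$, and $\log N/\log\hat\nu=\log N/\log\nu+o(1)$.

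By Lemma 8 and Markov's inequality, choose $c$ with $\mathbb P(\Omega\cap\{\chi(c)>\epsilon/8\})\le\epsilon/2$. Let $k_\pm=\lfloor\log N/\log\nu\rfloor\pm C'$ for a large integer constant $C'$. When $\chi(c)\le\epsilon/8$, Lemma 7 and (13) give

$$
\hat F(k_-)\le\epsilon/4,\qquad\hat F(k_+)\ge\hat\zeta^2-\epsilon/2,
$$

outside an event of probability $o(1)$. With (12), this is the second alternative. ∎

**Proof of Corollary 1.** By Theorem 2, with probability at least $1-\epsilon$ the distribution $\hat\theta$ puts mass at least $1-\epsilon$ on at most $2C+2$ values, including $\infty$. On this event,

$$
\|\hat\theta-\theta^\star\|_1=2\sum_k(\hat\theta_k-\theta^\star_k)_+\le2\epsilon+(4C+4)\|\hat\theta-\theta^\star\|_\infty .
$$

So (i) implies (ii). We always have

$$
\tfrac12\|\hat\theta-\theta^\star\|_\infty\le\sup_k|\hat F(k)-\mathbb E\hat F(k)|\le\|\hat\theta-\theta^\star\|_1.\tag{14}
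$$

Thus (i) and (ii) are each equivalent to convergence in mean of the middle term. By Theorem 1, this is equivalent to (iii). ∎

For Theorem 3 we need stability under arbitrary small deletions. Write $\hat F_x$ for the distribution function computed from a graph $x$.

**Lemma 9.** Fix $K,D$ and $\epsilon_1,\delta_1\in(0,1)$. For large $N$ and every $\mathbb P\in\mathcal P_N(K,D)$, the following holds with probability at least $1-\epsilon_1$. If $U$ is any set of at most $N/(\log N)^{1+\delta_1}$ nodes, and $x$ contains all edges of $\mathbf X$ that avoid $U$, then

$$
\hat F_x(k)\ge\hat F_{\mathbf X}(k)-\epsilon_1\qquad\text{for all }k.
$$

**Proof.** Take $\epsilon=\epsilon_1/2$. If $\hat\zeta<\epsilon$, use (12). Otherwise, the proof of Theorem 2 gives $k_+$ with $\nu^{k_+}\le CN$ and $\sup_k\hat F(k)\le\hat F(k_+)+\epsilon$. It is then enough to show that only $o(N^2)$ routes of length at most $k_+$ meet $U$.

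Choose $q$ with $(1+\delta_1)(1-2/q)>1$. By Hölder's inequality and the extension of Lemma 4, the number of these routes is at most

$$
\sum_{i+j\le k_+}\sum_{u\in U}Z_u(i)Z_u(j)\le C_qN\Big(\frac{|U|}N\Big)^{1-2/q}\sum_{i+j\le k_+}m(i)m(j).
$$

By Lemmas 3 and 6, the last sum is at most

$$
2K_1(k_++1)\sum_{t\le k_++1}m(t)\le CN\log N .
$$

The choice of $q$ makes the total $o(N^2)$. ∎

**Proof of Theorem 3.** We now use the unconditional law. We may assume $\delta<1$. Fix $\epsilon_1<1/2$, and let $\mathbb X_0$ be the set of graphs with the property in Lemma 9 for $\delta_1=\delta/3$. Put $h=N/(2(\log N)^{1+\delta/3})$, so that $\mathcal V_N/h^2\to0$.

Fix $k$, and let $g$ be the largest number with $\mathbb P(\hat F(k)\ge g)\ge2\epsilon_1$. Then $\mathbb P(\hat F(k)>g)\le2\epsilon_1$, and the set $\mathcal A=\mathbb X_0\cap\{\hat F(k)\ge g\}$ has probability at least $\epsilon_1$.

Let $f(x)$ be the Hamming distance from $x$ to $\mathcal A$. Comparing two independent copies of $f(\mathbf X)$ gives

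$$
\epsilon_1h^2\,\mathbb P(f>h)\le\operatorname{Var}f\le\mathcal V_N .
$$

If $f(x)\le h$, Lemma 9 gives $\hat F_x(k)\ge g-\epsilon_1$. Hence $\mathbb E|\hat F(k)-g|\le3\epsilon_1+o(1)$, uniformly in $k$. It follows that $\sup_k\mathbb E|\hat F(k)-\mathbb E\hat F(k)|\to0$.

Divide $\{0,\dots,N\}$ into at most $n+1$ intervals, on each of which $\mathbb E\hat F$ varies by at most $1/n$. By monotonicity, $\sup_k|\hat F(k)-\mathbb E\hat F(k)|$ is at most $1/n$ plus the largest error at an endpoint. Its expectation therefore tends to zero. Now apply (14) and Corollary 1. The argument applies to every sequence of laws in the class that satisfy (3), which gives uniformity. ∎

**Proof of Corollary 2.** We show that $\mathcal V_N=O(N)$ by the Efron–Stein inequality, and then apply Theorem 3.

In case 1, resampling one of the independent subgraphs changes at most $D^2$ edges. There are at most $N$ subgraphs within blocks. Each subgraph between blocks changes with probability at most $2D^2K/N$.

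In case 2, the law is a mixture of laws satisfying (1) with singleton blocks and a common $K$. Generate the edges from independent uniform variables $U_{ij}$. Resampling $\xi_i$ changes at most $\#\{j:U_{ij}\le c_2/N\}$ edges, and this count has bounded second moment. Resampling $U_{ij}$ changes one edge, with probability at most $2c_2/N$. ∎

**Proof of Corollary 3.** Each $\mathbb P_\beta$ is attractive and lies in $\mathcal P_N(Ke^b,D)$. We use the covariance comparison of Newman (1980). For $f$ as in Definition 2, both $|x|+f(x)$ and $|x|-f(x)$ are increasing. Under an attractive law, increasing functions have nonnegative covariance (Fortuin, Kasteleyn and Ginibre, 1971). Hence $\mathcal V_N=\operatorname{Var}_\beta|\mathbf X|$.

This variance is the derivative of $\mathbb E_\beta|\mathbf X|$, so

$$
\int_{-b}^b\operatorname{Var}_\beta|\mathbf X|\,d\beta\le\mathbb E_b|\mathbf X|\le(D+Ke^b)N .
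$$

Let $\Theta_N$ be the set where the variance exceeds $N^2/(\log N)^3$. Its measure is $O((\log N)^3/N)$, and Theorem 3 applies outside it. ∎

**Proof of Proposition 1.** 1. Take the equal mixture of Bernoulli graphs with edge probabilities $\lambda_1/N$ and $\lambda_2/N$, where $\lambda_1=2$ and $\lambda_2=2+c/\log N$. It lies in $\mathcal P_N(3,1)$ for large $N$. Each of the two laws has $\mathcal V_N=O(N)$, and they can be coupled at expected Hamming distance $O(N/\log N)$. So the mixture has $\mathcal V_N=O(N^2/(\log N)^2)$.

Under the $i$th law, the number of self-avoiding walks of length $t\le r+1$ has mean $N\lambda_i^t(1+O(t^2/N))$. By the Efron–Stein inequality, its variance is at most $N^{1+o(1)}$. It differs from $N\bar z(t)$ only through irregular nodes. Thus $\hat\nu=\lambda_i+O_{\mathbb P}(N^{-1/3})$.

Under either law, the giant component connects more than half of all pairs with high probability. The centers $\log N/\log\lambda_i$ differ by $c/(2\log^22)+o(1)$. For a large constant $c$, the windows given by Theorem 2 with $\epsilon=1/100$ are well separated. A nonrandom window of bounded width then carries mass above $0.4$, or below $0.02$, each with probability close to $1/2$. So $\hat\theta$ is not consistent.

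2. Split the nodes into two halves. Use edge probability $4/N$ within halves and $1/N^2$ between them. With high probability, each half has a giant component. The two giants are joined with probability bounded away from zero, and there is no edge between the halves with probability tending to $e^{-1/4}$. So $\hat\theta_\infty$ is not concentrated.

3. Join node $1$ to all other odd nodes, and node $2$ to all other even nodes. Include $\{1,2\}$ with probability $1/2$, and every remaining pair with probability $1/N$. If $\{1,2\}$ is present, then $\hat F(3)=1$. If it is absent, an odd node and an even node that both have degree one are at distance at least $4$. In that case, $\hat F(3)\le1-e^{-2}/2+o_{\mathbb P}(1)$. So $\hat F(3)$ is not concentrated.

In parts 2 and 3, the Efron–Stein inequality gives $\mathcal V_N=O(N)$. ∎
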